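# Strongly Unambiguous Büchi Automata Are Polynomially Learnable With Alternating Hypotheses, but Not Properly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Büchi automaton is strongly unambiguous (a SUBA) if no ω-word has two final paths. Angluin, Antonopoulos and Fisman gave a polynomial time algorithm that learns SUBAs from membership and equivalence queries, but its hypotheses are automata on finite words that need not describe any ω-language. We give a polynomial time algorithm in which every hypothesis is a regular ω-language. Each hypothesis is presented both as a weak alternating Büchi automaton, with transitions given by monotone circuits, and as a mod-2 multiplicity automaton for its ultimately periodic words. For every fixed $k$, the algorithm also learns in polynomial time the Büchi automata with at most $k$ final paths per word. In contrast, and with no complexity assumption, no deterministic polynomial time algorithm learns SUBAs using SUBAs as hypotheses, or using nondeterministic Büchi automata of size polynomial in that of the target.

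**Keywords and phrases** Automata learning, Strongly unambiguous Büchi automata, Alternating automata, Multiplicity automata, Saturation

## 1 Introduction

The ongoing behavior of a finite-state reactive system is described by a regular ω-language. When no such description is at hand, one may try to infer it from membership queries (MQs) and equivalence queries (EQs), as $\mathbf{L}^*$ does for finite words [1]. In verification, an EQ is typically passed to a tool that compares ω-languages, so the learner's hypotheses should be ω-languages.

This requirement is hard to meet in polynomial time. Maler and Pnueli [18] meet it for deterministic weak automata, which express only a small part of the regular ω-languages. Algorithms for the full class [5, 14] work with finite encodings $u\$v$ of the words $uv^\omega$. Their intermediate automata may accept one encoding of a word and reject another. An automaton without this defect is called *saturated*. Bohn, Li, Löding and Schewe [9] show that this property (full saturation, in their terms) is PSPACE-complete already for deterministic automata. They also show that, unless P = NP, saturated deterministic automata have no polynomial time learner with hypotheses of the same kind.

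Strongly unambiguous Büchi automata (SUBAs) express all regular ω-languages [13]. Angluin, Antonopoulos and Fisman [3, Theorem 12] proved that they are learnable in polynomial time when hypotheses are arbitrary mod-2 multiplicity automata (mod-2-MAs) on the encodings. Such hypotheses need not be saturated. They asked whether SUBAs, or at least nondeterministic Büchi automata (NBAs), could be used instead. Their later work with George [4] studies mod-2-MAs as a representation of ω-languages in its own right.

In this work we strengthen their theorem in two ways (Theorem 8). First, every hypothesis is a regular ω-language, given both by a saturated mod-2-MA and by a weak alternating Büchi automaton whose transitions are monotone circuits. Both have size polynomial in that of the target, however long the counterexamples are. Second, the target may have up to $k$ final paths per word, for any fixed $k$. SUBAs are the case $k=1$, where the number of EQs remains quadratic.

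We also show that alternation cannot be dropped (Theorem 1). No deterministic polynomial time learner for SUBAs can use SUBAs as hypotheses, or NBAs of size polynomial in that of the target. As is standard [2], the time bound must hold throughout the run, in terms of the counterexamples received so far. This answers the question of [3] for SUBAs. For NBAs it leaves open hypotheses that grow with the counterexamples.

In §2 and §3 we define the automata and the learning model, and in §4 we prove the negative result. In §5 we recall multiplicity automata and bound the dimension needed for our targets. In §6 we translate saturated mod-2-MAs into alternating automata. The learning algorithm is in §7, and §8 lists open questions.

## 2 Strongly Unambiguous and Alternating Büchi Automata

Positions in a word start at 0. We write $w[i..j)$ for the factor at positions $i,\dots,j-1$, and $w[i..]$ for the suffix from position $i$.

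An NBA is a tuple $(\Sigma,Q,Q_0,\Delta,F)$. A *path* on $w\in\Sigma^\omega$ is a sequence of states, starting anywhere, with $(q_i,w[i],q_{i+1})\in\Delta$ for all $i$. It is *final* if it visits $F$ infinitely often. The word is accepted if some final path starts in $Q_0$.

An NBA is *strongly $k$-ambiguous* (a $k$-SBA) if every ω-word has at most $k$ final paths. A SUBA is a 1-SBA, and a disjoint union of $k$ SUBAs is a $k$-SBA.

A *weak alternating Büchi automaton* (WAA) has an initial state, and for each state $s$ and letter $a$ a positive Boolean formula $\delta(s,a)$ over states. Formulas may share subformulas, that is, they are stored as monotone circuits. The states are divided into a sequence of *strata*, each accepting or rejecting, and $\delta(s,a)$ mentions only the stratum of $s$ and earlier ones. The languages $L_s$ of the states satisfy

$$aw\in L_s \iff \delta(s,a)\text{ is true when exactly the states } t \text{ with } w\in L_t \text{ are true}.$$

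These equations are solved stratum by stratum, taking the least solution on a rejecting stratum and the greatest on an accepting one. This is equivalent to the usual definition by run trees with a Büchi condition. WAAs accept exactly the regular ω-languages, and dualizing a WAA complements the language of every state [17].

## 3 Learning Regular ω-Languages With Queries

For $L\subseteq\Sigma^\omega$ let $(L)_\$=\{u\$v \mid u\in\Sigma^*,\ v\in\Sigma^+,\ uv^\omega\in L\}$. A regular ω-language $L$ is determined by $(L)_\$$ [12].

An MQ asks whether $uv^\omega$ is in the target $L$. An EQ presents a regular ω-language $H$. The answer is "yes" if $H=L$, and otherwise it is an arbitrary pair $(u,v)$ with $uv^\omega$ in exactly one of $H$ and $L$. The length of this counterexample is $|uv|$. The learner succeeds when it receives "yes".

Let $n$ be the least number of states of an automaton of the target class that accepts $L$. A learner runs in *polynomial time* if, at every moment, the time it has used is bounded by a polynomial in $n$, $|\Sigma|$ and the length $\ell$ of the longest counterexample so far [2]. Writing a query counts towards this time.

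## 4 A Negative Result for Nondeterministic Hypotheses

▶ **Theorem 1.** *Over the alphabet $\{0,1,\#\}$, no deterministic algorithm learns SUBAs in polynomial time with MQs and EQs if either*

*(a) its hypotheses are $k$-SBAs for a fixed $k$ (in particular, if they are SUBAs), or*

*(b) its hypotheses are NBAs whose number of states is bounded by a polynomial in $n$.*

We use the adversary method behind the certificates of Hellerstein et al. [15]. We construct a language $K$ that has no small NBA, but agrees with some small SUBA on any polynomial number of words. The "threads" below exclude one another in pairs, up to a few exceptions. Related devices occur in the lower bounds for complementing unambiguous automata and DNFs of Raskin [20], Balodis et al. [6] and Pabbaraju [19]. What we need in addition is a small deterministic automaton that finds the surviving thread on almost all inputs.

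### 4.1 The Languages

Fix an integer $\kappa\ge1$, and define the constants

$$\eta=2\kappa+1,\qquad c=3\eta,\qquad s=4c,\qquad q=2c(s^2+s+1).$$

Let $m$ be a sufficiently large power of two. Asymptotic notation refers to $m$. The deterministic automata (DFAs) in this section read their input *from right to left*, and "first" and "last" refer to that order.

A *layer* is a pair of vectors $y,y'\in\{1,\dots,m\}^{\mathbb Z_q}$, written in binary as its left and right halves. Its *flag* $z_j$ is 1 if $y_j\ne y'_j$ and 0 otherwise. A *block* is a sequence of layers in three phases:

1. for each $t\in\mathbb Z_q\setminus\{0\}$, a *group* of $m$ layers;
2. $s+1$ *rounds* of $s$ layers each;
3. $q$ layers, indexed by $\mathbb Z_q$.

All blocks have the same length, which is $O(m\log m)$. For $j\in\mathbb Z_q$, *thread* $j$ processes a block as follows.

1. It requires $z_{j+t}=0$ in every layer of group $t$. It records $j-t$ as an *exception* if $z_j=1$ in fewer than $m/2$ layers of group $t$. It requires that there be at most $s$ exceptions.
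2. It requires $z_j=1$ in every layer. In the $i$th layer of each round, it requires that its $i$th exception, if there is one, have flag 0.
3. It outputs the index of the last layer with $z_j=1$, or 0 if there is none.

For $x\in\{0,1\}^*$ let $\mathrm{out}(j,x)$ be this output, or $\bot$ if $x$ is not a block or a requirement fails. A thread stores its position, two vector entries, a counter up to $m$ and a constant amount of other data. So $\mathrm{out}$ is computed by a DFA with $O(m^4\log m)$ states and one initial state for each $j$.

Write a word with infinitely many symbols $\#$ as $x_0\#x_1\#x_2\cdots$. A *chain* is a sequence $(j_i)_{i\ge i_0}$ with $\mathrm{out}(j_{i+1},x_{i+1})=j_i$ for all $i\ge i_0$. Let $K$ be the set of words with infinitely many symbols $\#$ and no chain.

Next, let $\theta$ assign an index in $\mathbb Z_q$ to each layer of phase 1. The *selector* $\sigma_\theta:\{0,1\}^*\to\mathbb Z_q$ processes a block as follows.

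1. In each layer it reads only the flag named by $\theta$. Index $j$ is *seen* in group $t$ if the selector reads $z_j=1$ there. Index $i$ is a *candidate* if there is no $t$ for which $i+t$ is seen in group $t$, and $i$ is seen in all but at most $s$ groups.
2. In round $r$ it reads the flag of the $r$th candidate in every layer. It chooses the first candidate whose flags were all 1, or 0 if there is none.
3. It executes phase 3 of the chosen thread and returns its output.

If $i$ and $i+t$ are distinct candidates, then $i+t$ is not seen in group $t$. Hence there are at most $s+1$ candidates, and each has a round. On other strings the selector returns 0. It reads one flag per layer, so it is computed by a DFA with $O(m^2\log m)$ states.

Let $K_\theta$ be the set of words $x_0\#x_1\#\cdots$ such that $\mathrm{out}(\sigma_\theta(x_{i+1}),x_i)=\bot$ for infinitely many $i$.

▶ **Lemma 2.** *Each $K_\theta$ is accepted by a SUBA with at most $m^7$ states. For uniformly random $\theta$, the probability that $K_\theta$ and $K$ disagree on a given word $uv^\omega$ is at most $(|uv|+1)\,q^2\exp(-m/2q)$.*

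**Proof.** A state of the SUBA consists of a selector state, a thread state and a bit. The state before a letter is the following function of the letter and the state after it.

- On 0 or 1, both DFAs make a step, and the bit is 0.
- On $\#$, the selector is reset, and the thread DFA is restarted at the index that the selector had output. The bit is 1 if and only if the previous thread had output $\bot$.

All states are initial, and the states with bit 1 are final. Only words with infinitely many symbols $\#$ have final paths. On such a word there is exactly one path: the resets determine the selector components, these determine the thread components, and those determine the bits. This path is final if and only if the word is in $K_\theta$. There are $O(m^6\log^2m)$ states.

Call $\theta$ *good* for a block $x$ if $j$ is seen in group $t$ whenever $z_j=1$ in at least $m/2$ layers of that group. A random $\theta$ fails to be good with probability at most $q^2(1-1/q)^{m/2}$. We claim that if $\theta$ is good for $x$, then

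$$\mathrm{out}(j,x)\ne\bot \implies \sigma_\theta(x)=\mathrm{out}(j,x).\tag{1}$$

Indeed, $j$ is a candidate, and its flags in phase 2 are all 1. If $j-t$ is another candidate, then $j$ is not seen in group $t$, so $j-t$ is an exception of thread $j$. Its flag is then 0 somewhere in every round. Thus the selector chooses $j$.

The word $uv^\omega$ has at most $|uv|+1$ distinct factors $x_i$. Suppose that (1) holds for all of them. If there is a chain, then eventually $j_i=\sigma_\theta(x_{i+1})$, so the word is not in $K_\theta$. Conversely, if eventually $\mathrm{out}(\sigma_\theta(x_{i+1}),x_i)\neq\bot$, then (1) shows that $j_i=\sigma_\theta(x_{i+1})$ is a chain. Words with finitely many symbols $\#$ are in neither language. ◀

### 4.2 Counterexamples to Small NBAs

▶ **Lemma 3.** *Every NBA $\mathcal H$ with $N\le m^\kappa$ states disagrees with $K$ on some $uv^\omega$ with $|uv|\le m^{\kappa+2}$. If $\mathcal H$ is a $k$-SBA, with $k$ fixed, we may take $|uv|\le m^2$.*

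**Proof.** The *type* of a finite path consists of its two end states and a bit telling whether it visits a final state. For each of the $2N^2$ types, consider the set $A$ of vectors whose encoding is read by a path of that type. For $y\in A$, call $j$ *pinned* if there is a witness $i\ne j$ such that every $y'\in A$ with $y'_i=y_i$ also has $y'_j=y_j$.

Suppose that $y$ has at least $c=3\eta$ pinned indices, and join each to one witness. This graph has an orientation of out-degree at most one, so it is 3-colorable. Hence some set $J$ of $\eta$ pinned indices has all its witnesses outside $J$. Within $A$, the vector $y$ is determined by $J$, the witnesses and its entries outside $J$. So there are at most $q^{2\eta}m^{q-\eta}$ such vectors in $A$. Since $2N^2q^{2\eta}m^{-\eta}<1$, we can fix a vector $y$ with fewer than $c$ pinned indices in every set $A$ that contains it.

Let $x$ be the block in which both halves of every layer are $y$. All its flags are 0, so every thread has too many exceptions, and $w=(x\#)^\omega\in K$. If $\mathcal H$ rejects $w$, we are done. Otherwise fix an accepting path on $w$.

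In each occurrence of a layer, the part of the path on the left half has a type, and so determines fewer than $c$ pinned indices. If $j$ is not pinned and $i\ne j$, we can replace the left half so that $z_j=1$ and $z_i=0$, keeping a path of the same type. Any number of such replacements, in distinct layers, leaves the word accepted.

We claim that for each occurrence of $x$ and each $j'\in\mathbb Z_q$, such replacements give a block $x'$ with $\mathrm{out}(j,x')=j'$ for some $j$. Say that $j$ is *blocked* in a group if it is pinned in more than $m/2$ of its layers. Each group blocks fewer than $2c$ indices. We discard:

- the indices blocked in more than $s=4c$ groups, of which there are fewer than $q/2$;
- those pinned somewhere in phase 2, of which there are fewer than $cs(s+1)$;
- those pinned in layer $j'$ of phase 3, of which there are fewer than $c$.

By the choice of $q$, some index $j$ remains. In every layer of group $t$ where $j$ is not pinned, set $z_j=1$ and $z_{j+t}=0$. The exceptions of thread $j$ then correspond to the groups that block it, so there are at most $s$. In each layer of phase 2, set $z_j=1$ while keeping the flag of the relevant exception 0. In phase 3, change only layer $j'$, setting $z_j=1$. This proves the claim.

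Apply the claim to the blocks of $w$ from left to right, starting with $j'=0$ and using the index $j$ found for one block as $j'$ for the next. The resulting word is accepted by $\mathcal H$ and has a chain, so it is not in $K$.

It remains to bound its length. Cut the accepting path into segments, one for each copy of $x\#$. Suppose that the sequence of segments is ultimately periodic, with preperiod plus period at most $M$. Let the replacements depend only on the segment and on $j'$. The resulting word is then of the form $uv^\omega$, with at most $Mq$ blocks in $uv$.

In any NBA we can choose an accepting path with $M\le2N$. In a $k$-SBA, deleting the initial segment maps the at most $k$ final paths on $w$ to final paths on $w$, so $M\le k$. ◀

**Proof of Theorem 1.** Let $P$ be an increasing polynomial such that the learner's time is at most $P(n+\ell)$ and, in case (b), its hypotheses have at most $P(n)$ states. Choose $\kappa$ with $P(m^7+m^2)\le m^\kappa$ for large $m$. Let $\ell_0=m^2$ in case (a) and $\ell_0=m^{\kappa+2}$ in case (b), and let $T=P(m^7+\ell_0)$.

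Run the learner for $T$ steps, answering MQs according to $K$ and EQs by Lemma 3. Stop early if it presents a hypothesis of the wrong kind or with more than $m^\kappa$ states. In case (a) it has no time to write one that large.

The queried words and counterexamples have total length polynomial in $m$. By Lemma 2, for large $m$ some $K_\theta$ agrees with $K$ on all of them. The run is therefore a legitimate run on the target $K_\theta$, with $n\le m^7$ and $\ell\le\ell_0$. In this run the learner either presents a forbidden hypothesis or fails to succeed within $T$ steps, a contradiction. ◀

## 5 Multiplicity Automata

A *multiplicity automaton* (MA) of dimension $d$ over a field consists of a row vector $\alpha$, a morphism $\mu$ from words to $d\times d$ matrices, and a column vector $\beta$. It computes $h(x)=\alpha\mu(x)\beta$. We use $\mathbb Q$-MAs and mod-2-MAs, the latter being over $\mathrm{GF}(2)$. The *rank* of $h$ is the rank of the matrix $(h(xy))_{x,y}$, taken over $\mathbb Q$ unless we say otherwise.

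We need the following standard facts [8, 21]. The rank is the least dimension of an MA for $h$. Sums, pointwise products and minimization are computable in polynomial time. So is a word, shorter than the dimension, on which a nonzero MA is nonzero. For a minimal MA one can compute words $x_1,\dots,x_d,y_1,\dots,y_d$ of length less than $d$ such that $(h(x_iy_j))_{i,j}$ is invertible. We call them *basis words*.

In a minimal MA, the matrix $\mu(z)$ is determined by the values $h(x_izy_j)$. If $h$ is 0/1-valued, it follows that there are only finitely many matrices $\mu(z)$. By Cramer's rule, a suitable change of basis then gives entries whose bit length is polynomial in $d$. We always minimize to this form.

▶ **Lemma 4** (Beimel et al. [7]). *A function of rank $d$ can be learned from queries for its values and at most $d+1$ equivalence queries with MAs of dimension at most $d$. The number of arithmetic operations is polynomial in $d$, the alphabet size and the length of the longest counterexample.*

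Their hypotheses are obtained by solving linear systems whose coefficients are values of the target. For a 0/1-valued target over $\mathbb Q$, the bit complexity is therefore polynomial too.

### 5.1 Saturation

A function $h$ on $(\Sigma\cup\{\$\})^*$ is *saturated* if it is 0/1-valued, vanishes outside $\Sigma^*\$\Sigma^+$, and $h(u\$v)$ depends only on $uv^\omega$. As is well known (see [9]), the last condition is equivalent to the two laws

$$h(u\$av)=h(ua\$va)\quad\text{(shift)},\qquad\qquad h(u\$v^i)=h(u\$v)\ \text{ for } i\ge1\quad\text{(power)}.$$

Indeed, two encodings of the same word can be shifted until their prefixes are equal, and their periods then have a common power.

Given an MA for a nonzero $h$, compute words $u_1,\dots,u_{d'}\in\Sigma^*$ of length less than $d$ such that the vectors $\alpha\mu(u_i)$ form a basis of the span of $\{\alpha\mu(u)\mid u\in\Sigma^*\}$. Let $U$ be the matrix with these rows. Define $\alpha'$ and matrices $P_x$, for $x\in\Sigma^*$, by $\alpha=\alpha'U$ and $U\mu(x)=P_xU$. For $v\in\Sigma^+$ let

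$$g(v)=U\mu(\$v)\beta=\big(h(u_i\$v)\big)_i .$$

Then $P_{xy}=P_xP_y$ and $h(u\$v)=\alpha'P_ug(v)$. The shift law gives

$$g(xy)=P_x\,g(yx)\qquad\text{whenever } xy\ne\varepsilon.\tag{2}$$

### 5.2 The Rank of a $k$-SBA

Fix a $k$-SBA with $n$ states and language $L$. Let $f$ be the characteristic function of $(L)_\$$, and let $Q(w)$ be the set of states at which final paths on $w$ start. Whether $uw\in L$ depends only on $u$ and $Q(w)$. Put

$$D=(2n^2+1)^k,\qquad R=2D+1 .$$

Since $|Q(w)|\le k$, the set $Q(w)$ takes at most $D$ values. For $k=1$, a quadratic bound on the rank of $f$ follows from the construction of Bousquet and Löding [10].

▶ **Lemma 5.** *The function $f$ has rank at most $R$. So does every function $\varphi:\Sigma^*\to\mathbb Q$ such that, for $v\ne\varepsilon$, the value $\varphi(v)$ depends only on $Q(v^\omega)$.*

**Proof.** An *edge* is a triple $e=(p,b,p')\in Q\times\{0,1\}\times Q$. Let $m_e(v)$ count the paths on $v$ from $p$ to $p'$ that visit $F$ after their first state (if $b=1$) or do not (if $b=0$). Let $W$ be the space of functions on $\Sigma^*$ that are polynomials of degree at most $k$ in the $m_e$. Then $\dim W\le D$. Each $m_e(xy)$ is bilinear in $m(x)$ and $m(y)$. So if $\psi\in W$, then $y\mapsto\psi(xy)$ is in $W$, and $\psi$ has rank at most $D$.

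Call a set of edges *closed* if each of its members starts an infinite walk within the set that has $b=1$ infinitely often. Unions of closed sets are closed. For $v\ne\varepsilon$, let $\tau(v)$ be the restriction of the vector $m(v)$ to the largest closed subset of its support. The sources of these edges form $Q(v^\omega)$. The paths counted by $\tau(v)$ extend to distinct final paths on $v^\omega$, so the entries of $\tau(v)$ sum to at most $k$.

Let $\mathcal T$ be the set of nonnegative integer vectors with closed support and sum at most $k$. For $\tau\in\mathcal T$,

$$\prod_e\binom{m_e(v)}{\tau_e}=\prod_e\binom{\tau(v)_e}{\tau_e}.$$

Indeed, if the support of $\tau$ lies in that of $m(v)$, then the factors agree, and otherwise both sides vanish. The left side is in $W$. The matrix $\big(\prod_e\binom{\tau'_e}{\tau_e}\big)_{\tau',\tau\in\mathcal T}$ is unitriangular for the componentwise order. Hence every function of $\tau(v)$, and in particular $\varphi$, agrees on $\Sigma^+$ with a member of $W$. Changing the value at $\varepsilon$ adds at most 1 to the rank.

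For $f$, split the columns $y$ of $(f(xy))_{x,y}$ into three parts. A nonzero column containing $\$$ has the form $y=u\$v$ and depends only on $Q(uv^\omega)$, so these columns have rank at most $D$. On the columns $y\in\Sigma^+$, every nonzero row is indexed by some $u\$v$ and is the restriction of a member of $W$, so they too have rank at most $D$. One column, $y=\varepsilon$, remains. ◀

## 6 From Mod-2-MAs to Alternating Automata

▶ **Theorem 6.** *Given a saturated mod-2-MA $h$ of dimension $d$, one can construct in polynomial time a WAA with $O(d^3)$ states whose language $H$ satisfies $h(u\$v)=1\iff uv^\omega\in H$.*

A WAA cannot guess a period of its input, because its branches would not agree on the guess. Instead it uses the positions at which the rank of a matrix product drops, which all branches can recompute. This is reminiscent of the chains of $\mathcal R$-classes used by Carton and Michel [13]. Chains of subspaces have length at most $d$, although the matrix monoid may be exponentially large.

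We build the WAA one stratum at a time, and add the dual of each stratum, so that every earlier state has a complement. A new transition may then use any Boolean circuit in the values of earlier states, at the next position or at the current one. For the next position, push negations to the inputs. For the current one, also substitute the earlier transitions, which are shared.

A partial function $Z$ from $\Sigma^\omega$ to bit strings of a fixed length is *represented* if for all $i$ and $b\in\{0,1\}$ some state accepts exactly the words $w$ for which $Z(w)$ is defined and has $i$th bit $b$. Any circuit applied to such values becomes a monotone circuit in these states by De Morgan's laws. We conjoin it with the test that one state of each pair holds, so that it is false on undefined arguments.

For $0\le r\le d$, let $j_r(w)$ be the least $j$, if any, with $\operatorname{rank}\mu(w[0..j))\le r$.

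▶ **Lemma 7.** *Suppose that a total function $\psi$ with $p$ output bits is represented. By adding $O(d(d^2+p))$ states, with transitions of polynomial size, we can represent all the partial functions*

$$Z_r(w)=\big(\mu(w[0..j_r(w))),\ \psi(w[j_r(w)..])\big).$$

**Proof.** We have $Z_d(w)=(I,\psi(w))$. Let $r<d$, and write $Z_l(w)=(X_l,\psi_l)$ when it is defined. Call $l$ *suitable* for $r$ and $aw$ if $Z_l(w)$ is defined, $\operatorname{rank}\mu(a)X_l\le r$, and either $l=d$ or $\operatorname{rank}\mu(a)X_{l+1}>r$. We claim that $j_r(aw)$ exists if and only if some $l$ is suitable, and that then $j_r(aw)=j_l(w)+1$.

The column spaces $C_j$ of $\mu(w[0..j))$ decrease with $j$, and the rank of $\mu(a\,w[0..j))$ is $\dim\mu(a)C_j$. If $l=d$ is suitable, then $j_r(aw)=1$. If $l<d$ is suitable, then $j_{l+1}(w)<j_l(w)$, and $C_j$ is constant for $j_{l+1}(w)\le j<j_l(w)$. So the rank first becomes at most $r$ when $j=j_l(w)$.

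Conversely, let $j_r(aw)=j+1$. If $j=0$, then $d$ is suitable. Otherwise $C_j\ne C_{j-1}$, and $l=\dim C_{j-1}-1$ is suitable. This proves the claim.

Thus $Z_r(aw)=(\mu(a)X_l,\psi_l)$ for every suitable $l$. Write this as a disjunction over $l$ of monotone circuits in the states for $Z_l$ and $Z_{l+1}$, computing ranks by Gaussian elimination. Put these states in one rejecting stratum.

The intended languages solve the equations, so they contain the least solution. The reverse inclusion follows by induction on $j_r$, because a suitable $l$ refers only to values with $j_l(w),j_{l+1}(w)<j_r(aw)$. ◀

**Proof of Theorem 6.** We may assume that $h\neq0$, and use the notation of §5.1. For an ultimately periodic word let $G(uv^\omega)=P_ug(v)=(h(u_iu\$v))_i$. This is well defined by saturation, and

$$G(aw)=P_aG(w),\qquad h(u\$v)=\alpha'G(uv^\omega).$$

It suffices to represent a function that agrees with $G$ on ultimately periodic words.

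*The limit rank.* Apply Lemma 7 with $p=0$. The least $r$ for which $Z_r(w)$ is defined is the limit $\rho(w)$ of the ranks of $\mu(w[0..j))$. The sequence $\rho(w[t..])$ is nondecreasing in $t$. Let $r(w)$ be its maximum. The property $r(w)\ge i$ is the least solution of

$$S(aw)=[\rho(aw)\ge i]\vee S(w),$$

so $r$ can be represented. Put $j(w)=j_{r(w)}(w)$, which always exists. Then $X(w)=\mu(w[0..j(w)))$ can be represented. A second application of Lemma 7, with $\psi=X$, represents $Y(w)=X(w[j(w)..])$.

*Periodic words.* Let the rows of $A$ be a basis of the row space of $X(w)$, and let the columns of $B$ be a basis of the column space of $Y(w)$. Set $E(w)=B(AB)^{-1}A$ if $AB$ is square and invertible, and $E(w)=0$ otherwise. If some idempotent matrix has these row and column spaces, it equals $E(w)$. Indeed, it has the form $BTA$ with $T$ invertible, and idempotence gives $T=(AB)^{-1}$. Represent

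$$\gamma(w)=U\,X(w)\,\mu(\$)\,E(w)\,\beta .$$

We claim that $\gamma(w)=G(w)$ when $w=v^\omega$. Replace $v$ by a power such that $\mu(x)$ is idempotent for every rotation $x$ of $v$. Since $w$ recurs among its own suffixes, $\rho$ equals $r=r(w)$ on all of them. So every such $\mu(x)$ has rank $r$. Moreover $X(x^\omega)$ has the limit column space, which is the column space of $\mu(x)$.

Let $y=w[0..j(w))$, and let $x$ be the rotation of $v$ with $w=yx^\omega$. Then $vy=yx$. As $\mu(y)=X(w)$ has the column space of the idempotent $\mu(v)$, we get

$$\mu(y)=\mu(v)\mu(y)=\mu(y)\mu(x).$$

Both $\mu(y)$ and $\mu(x)$ have rank $r$, so they have the same row space. Also $Y(w)=X(x^\omega)$ has the column space of $\mu(x)$. Hence $E(w)=\mu(x)$, and $\gamma(w)=U\mu(y\$x)\beta=G(w)$.

*Ultimately periodic words.* Call $w$ *stable* if $\gamma(w[t..])=P_{w[t]}\gamma(w[t+1..])$ for all $t\ge0$. An accepting stratum with one state recognizes stability. By the claim, periodic words are stable. With a rejecting stratum, represent the least partial function $\Gamma$ such that

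$$\Gamma(aw)=\begin{cases}\gamma(aw)&\text{if } aw \text{ is stable},\\ P_a\Gamma(w)&\text{otherwise.}\end{cases}$$

We show that $\Gamma(uv^\omega)=G(uv^\omega)$ by induction on $|u|$. If $uv^\omega$ is stable, then $\gamma(uv^\omega)=P_u\gamma(v^\omega)=G(uv^\omega)$. Otherwise $u\ne\varepsilon$, and the second case and the induction hypothesis apply.

The initial state accepts $w$ when $\Gamma(w)$ is defined and $\alpha'\Gamma(w)=1$. The two uses of Lemma 7 add $O(d^3)$ states, and the other steps add $O(d^2)$. ◀

## 7 Learning in Polynomial Time With ω-Regular Hypotheses

▶ **Theorem 8.** *There is a deterministic algorithm with the following property. Let the target $L$ be accepted by a $k$-SBA with $n$ states, and let $R=2(2n^2+1)^k+1$. Without knowing $n$ or $k$, the algorithm learns $L$ with MQs and at most $R+1$ EQs, in time polynomial in $R$, $|\Sigma|$ and $\ell$. Each EQ concerns a regular ω-language $H$, presented both by*

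- *a mod-2-MA of dimension at most $R$ that accepts exactly $(H)_\$$, and*
- *a WAA for $H$ with $O(R^3)$ states and total size polynomial in $R$ and $|\Sigma|$.*

*In particular, for SUBAs it runs in polynomial time and makes $O(n^2)$ EQs.*

The algorithm learns over $\mathbb Q$, and tests each hypothesis for saturation before presenting it. Such a test is PSPACE-hard in general [9]. Ours uses MQs to make sure that $g$ takes few values, and then checks the power law on an integer spanning set by a congruence modulo primes.

We first construct the spanning set. A similar lattice argument is used for integer weighted automata in [11].

▶ **Lemma 9.** *Let $\varphi$ be a 0/1-valued function given by a $\mathbb Q$-MA, and let $\mathcal D$ be a partial DFA reading from right to left. In polynomial time one can compute, for each state $c$, a set $B_c$ of words leading to $c$ with the following property. For every word $x$ leading to $c$ there are integers $\lambda_b$, computable in polynomial time, such that*

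$$\varphi(yx)=\sum_{b\in B_c}\lambda_b\,\varphi(yb)\qquad\text{for all } y.$$

*The set for the initial state contains $\varepsilon$. The number and lengths of the words are polynomial in the rank of $\varphi$ and the number of states of $\mathcal D$.*

**Proof.** Minimize the MA, obtaining dimension $d$, and use its basis words to define $\mathrm{col}(x)=(\varphi(x_ix))_i\in\{0,1\}^d$. This vector is an invertible linear image of $\mu(x)\beta$. So a linear relation among such vectors also holds among the functions $y\mapsto\varphi(yx)$, and it survives prefixing a letter to all the words.

Start with $\varepsilon$ in the set of the initial state and all other sets empty. While there are $b\in B_c$ and a transition from $c$ to $c'$ on a letter $a$ such that $\mathrm{col}(ab)$ is outside the lattice generated by $\mathrm{col}(B_{c'})$, add $ab$ to $B_{c'}$. At termination, the required property follows by induction on $|x|$. Lattice membership and integer coefficients are computable in polynomial time [16].

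An addition of the first kind raises the rank of a lattice. This happens at most $d$ times per state, and multiplies the determinant of the lattice by at most $\sqrt d$. Any other addition at least halves the determinant. The determinant of an integer lattice is at least 1, so there are $O(d+d\log d)$ additions per state. No word is longer than the total number of additions. ◀

▶ **Lemma 10.** *Let $f$ be the characteristic function of $(L)_\$$, with $L$ as in Theorem 8. Given a $\mathbb Q$-MA $h$ and MQs to $L$, one can either find a word $z$ with $h(z)\ne f(z)$, or establish that $h$ is saturated and compute a mod-2-MA for $h$ of no larger dimension. The time is polynomial in the bit size of $h$, $|\Sigma|$ and $R$. The length of $z$ is polynomial in the dimension of $h$ and $R$.*

**Proof.** We can evaluate $f$ by MQs. Since $f$ is saturated, any violation of saturation by $h$ involves one or two words, and $h$ differs from $f$ on one of them.

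*Step 1: all conditions except the power law.* Test that $h^2=h$ and that $h$ vanishes outside $\Sigma^*\$\Sigma^+$. For each letter $a$, the two sides of the shift law are computed on inputs $u\$v$ by modifications of $h$. For one, replace $\mu(\$)$ by $\mu(\$a)$. For the other, replace $\mu(\$)$ by $\mu(a\$)$ and $\beta$ by $\mu(a)\beta$. Test that they agree on $\Sigma^*\$\Sigma^*$.

All these are zero tests for MAs of polynomial dimension, so a failure yields a short $z$. Otherwise minimize $h$, and let $d$ be its dimension. The case $d=0$ is trivial. Define $u_i$, $g$ and $P_x$ as in §5.1. It remains to ensure that $g(v^i)=g(v)$ for all $v\in\Sigma^+$ and $i\geq1$.

*Step 2: the values of $g$.* For a bit string $\pi$ of length at most $d'$, let $\varphi_\pi$ be the characteristic function of the words $v\in\Sigma^+$ for which $g(v)$ begins with $\pi$. Define $\varphi^*_\pi$ in the same way from the vector $(f(u_i\$v))_i$.

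By increasing length of $\pi$, compute minimal MAs for the nonzero $\varphi_\pi$, using

$$\varphi_{\pi1}(v)=\varphi_\pi(v)\,h(u_{|\pi|+1}\$v),\qquad\varphi_{\pi0}=\varphi_\pi-\varphi_{\pi1}.$$

For each new MA, with basis words $x_j$ and $y_l$, compare $h$ with $f$ on all the words $u_i\$x_jy_l$. Return any word on which they differ.

If there is none, then $\varphi_\pi$ and $\varphi^*_\pi$ agree on all $x_jy_l$, so the rank of $\varphi^*_\pi$ is at least that of $\varphi_\pi$. But $\varphi_\pi^*(v)$ depends only on $Q(v^\omega)$. By Lemma 5 its rank is at most $R$. Moreover, among strings $\pi$ of one length, at most $R$ have $\varphi^*_\pi\ne0$, since $Q(v^\omega)$ takes at most $R$ values.

So every completed stage has at most $R$ automata, each of dimension at most $R$, and the step takes polynomial time. It yields the set $C=g(\Sigma^+)$ and an MA for $\varphi_c$ for each $c\in C$.

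*Step 3: the power law.* For $c\in C$, let $\mathcal D_c$ have state set $C$ and initial state $c$, and let it move on $a$ from $c'$ to $P_ac'$ whenever this vector is in $C$. Apply Lemma 9 to $\varphi_c$ and $\mathcal D_c$, and let $B$ be the set obtained for the state $c$. Test that

$$g(b^p)=g(b)\qquad\text{for all nonempty } b\in B \text{ and all primes } p\le d+1 .$$

A failure gives a violation on two words $u_i\$b^p$ and $u_i\$b$. Suppose that the tests succeed for every $c$. We prove the power law.

Let $v\in\Sigma^+$, $c=g(v)$ and $\varphi=\varphi_c$. If $v=yx$, then (2) gives $P_xc=g(xy)\in C$. In particular $P_vc=c$, and $v$ leads $\mathcal D_c$ from $c$ back to $c$. So there are integers $\lambda_b$ with $\varphi(yv)=\sum_{b\in B}\lambda_b\varphi(yb)$ for all $y$.

The monoid $\{x\mid P_xc=c\}$ contains $v$ and $B$. By (2), any two of its members satisfy $\varphi(xy)=\varphi(yx)$. In $v^p$ we may therefore expand the last copy of $v$ over $B$, rotate the new factor to the front, and repeat. This is a linear version of the exchange argument of [9, Lemma 4], and it gives

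$$\varphi(v^p)=\sum_{b_1,\dots,b_p\in B}\lambda_{b_1}\cdots\lambda_{b_p}\,\varphi(b_1\cdots b_p).$$

The summand is an integer that is invariant under rotation of $(b_1,\dots,b_p)$. For prime $p$, the nonconstant tuples fall into orbits of size $p$, as in the classical congruence for traces of powers. Hence, for primes $p\le d+1$,

$$\varphi(v^p)\equiv\sum_b\lambda_b^p\,\varphi(b^p)\equiv\sum_b\lambda_b\,\varphi(b)=\varphi(v)=1\pmod p .$$

Since $\varphi$ is 0/1-valued, $\varphi(v^p)=1$, that is, $g(v^p)=g(v)$. As $v$ was arbitrary, $g(v^i)=g(v)$ whenever all prime factors of $i$ are at most $d+1$.

Larger primes need no test. The matrix $\mu(v)$ has finitely many powers. Its minimal polynomial is therefore a power of the variable times distinct cyclotomic polynomials $\Phi_e$, each of degree at most $d$. If a prime $p$ divides such an $e$, then $p-1$ divides $\deg\Phi_e$, so $p\le d+1$.

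Let $N$ be the least common multiple of these $e$, and let $M=(2N)^d$. The sequence $\mu(v)^i$ has period $N$ for $i\ge d$, and all prime factors of $M$ are at most $d+1$. Thus, for every $i\geq1$,

$$g(v^i)=g(v^{iM})=g(v^M)=g(v).$$

So $h$ is saturated.

*Step 4: reduction modulo 2.* Apply Lemma 9 to $h$ and the complete one-state DFA over $\Sigma\cup\{\$\}$, obtaining a set $B\ni\varepsilon$. For each letter $a$ and $b\in B$, expand $ab$ over $B$, and use the coefficients as column $b$ of an integer matrix. With initial vector $(h(b))_{b\in B}$ and final vector the unit vector at $\varepsilon$, these matrices form an MA for $h$.

Reduce this MA modulo 2 and minimize it. The rank of a 0/1 matrix over $\mathrm{GF}(2)$ is at most its rank over $\mathbb Q$, so the result has dimension at most $d$. ◀

**Proof of Theorem 8.** Run the algorithm of Lemma 4 over $\mathbb Q$ on the target $f$, which has rank at most $R$ by Lemma 5. Answer its queries for values by MQs, or by 0 for words outside $\Sigma^*\$\Sigma^+$.

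When it proposes $h$, apply Lemma 10. If this yields a word $z$, return $z$ as the counterexample. Otherwise we have a saturated mod-2-MA for $h$. Construct the WAA of Theorem 6, with language $H$, and make an EQ. A counterexample $(u,v)$ satisfies $h(u\$v)\ne f(u\$v)$, because $h$ is the characteristic function of $(H)_\$$. Return $u\$v$ to the simulated algorithm.

There are at most $R+1$ proposals, each of dimension at most $R$. The counterexamples found internally have length polynomial in $R$. The bounds follow. ◀

For $k=1$, a teacher who holds a SUBA for $L$ can answer these EQs in polynomial time, by comparing the mod-2-MA with the unambiguous finite automaton of [10].

▶ **Corollary 11.** *For every fixed $k$, the class of $k$-SBAs is polynomially predictable with membership queries, in the sense of [3].*

**Proof.** Mod-2-MAs can be evaluated in polynomial time, so the simulation of EQs by random examples [1] applies to the algorithm of Theorem 8. ◀

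## 8 Discussion

SUBAs can be learned in polynomial time by a learner whose every hypothesis is a regular ω-language, given by a weak alternating automaton of polynomial size. The same holds with any fixed number of final paths per word. Nondeterministic hypotheses of size polynomial in the target do not suffice for a deterministic learner.

Some questions remain. Theorem 1(b) does not exclude a learner whose NBAs grow with the longest counterexample, since the counterexamples of Lemma 3 may themselves be longer than the hypothesis. Does such a learner exist? Must the exponent in Theorem 8 grow with $k$? Finally, can strongly unambiguous automata with a generalized Büchi condition be learned in polynomial time? Their rank can be exponential in the number of acceptance sets, so a different method would be needed.

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.
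2. D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.
3. D. Angluin, T. Antonopoulos, and D. Fisman. Strongly unambiguous Büchi automata are polynomially predictable with membership queries. In *CSL*, 2020.
4. D. Angluin, T. Antonopoulos, D. Fisman, and N. George. Representing regular languages of infinite words using mod 2 multiplicity automata. In *FoSSaCS*, 2022.
5. D. Angluin and D. Fisman. Learning regular omega languages. *Theor. Comput. Sci.*, 650:57–72, 2016.
6. K. Balodis, S. Ben-David, M. Göös, S. Jain, and R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. In *FOCS*, 2021.
7. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3):506–530, 2000.
8. J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
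9. L. Bohn, Y. Li, C. Löding, and S. Schewe. Saturation problems for families of automata. In *ICALP*, 2025. We cite the revised version, arXiv:2506.13197.
10. N. Bousquet and C. Löding. Equivalence and inclusion problem for strongly unambiguous Büchi automata. In *LATA*, 2010.
11. A. Buna-Marginean, V. Cheval, M. Shirmohammadi, and J. Worrell. On learning polynomial recursive programs. In *POPL*, 2024.
12. H. Calbrix, M. Nivat, and A. Podelski. Ultimately periodic words of rational ω-languages. In *MFPS*, 1993.
13. O. Carton and M. Michel. Unambiguous Büchi automata. *Theor. Comput. Sci.*, 297:37–81, 2003.
14. A. Farzan, Y.-F. Chen, E. M. Clarke, Y.-K. Tsay, and B.-Y. Wang. Extending automated compositional verification to the full class of omega-regular languages. In *TACAS*, 2008.
15. L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43(5):840–862, 1996.
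16. R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.*, 8(4):499–507, 1979.
17. O. Kupferman and M. Y. Vardi. Weak alternating automata are not that weak. *ACM Trans. Comput. Log.*, 2(3):408–429, 2001.
18. O. Maler and A. Pnueli. On the learnability of infinitary regular sets. *Inf. Comput.*, 118(2):316–326, 1995.
19. C. Pabbaraju. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533, 2026.
20. M. Raskin. A superpolynomial lower bound for the size of non-deterministic complement of an unambiguous automaton. In *ICALP*, 2018.
21. W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.*, 21(2):216–227, 1992.
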